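# Efficient Multivariate Spatial Regression Without Separability: A Finite-Sample Theory of the Spatial Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Envelope methods reduce the variance of a multivariate regression by removing response directions that are unrelated to the predictors. The original limit theorem for the spatial envelope requires a separable covariance and does not account for estimation of the spatial correlation. We prove a finite-sample normal approximation for the maximum likelihood envelope estimator. The covariance is unknown and may be nonseparable or nonparametric, and the envelope dimension may be selected from the data. The estimator attains the information bound of the model in which the material and immaterial covariances are known. For fields of Matérn type with unknown and unequal smoothness, one error bound covers increasing, fixed and mixed domains. On a fixed domain the envelope can improve the rate of convergence. It can even be root-$n$ consistent when generalized least squares with the true covariance is inconsistent.

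## 1 Introduction

Monitoring networks and soil surveys record several outcomes at each of $n$ sites $s_1,\dots,s_n\in\mathbb R^d$. A standard model for such data is

$$Y(s_i)=\alpha+\beta X(s_i)+\epsilon(s_i),\tag{1}$$

where $Y(s_i)\in\mathbb R^r$, $X(s_i)\in\mathbb R^p$, and $\epsilon$ is a centered Gaussian field. For independent errors, Cook, Li and Chiaromonte (2010) showed that $\beta$ can be estimated more precisely by splitting the response into a material and an immaterial part. Zhang and Mai (2017) studied selection of the dimension of the material part.

Rekabdarkolaee, Wang, Naji and Fuentes (2020) extended the envelope to spatial errors with a separable covariance. Their main theorem states that the estimator is root-$n$ asymptotically normal, with variance no larger than under the full model. May and Rekabdarkolaee (2022) proved an analogue for predictor envelopes with known spatial parameters. The closest later work is the nonseparable coregionalization envelope of May, Biesecker and Rekabdarkolaee (2022). For that model, and for a spatio-temporal version due to Widjaja and coauthors, we follow the account of Krock (2026), who proposes a penalized basis-function envelope. To our knowledge, this literature has no finite-sample normal approximation, no theory for a nonparametric covariance, and no fixed-domain theory with estimated spatial parameters.

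More is known for a single response on a fixed domain. Castruccio (2026) proves efficiency of maximum likelihood for covariance parameters. Bolin and Wallin (2024) and Datta and Stein (2025) relate consistent estimation of a slope to the smoothness of the predictor, and the threshold $d/2$ in Section 5 appears in the latter paper.

In this paper, we strengthen the theorem of Rekabdarkolaee et al. in three ways.

1. We replace the separable model by a general rotation-invariant family, and we estimate both the covariance and the envelope dimension. The covariance parameters need not be consistently estimable.
2. We replace the limit by a finite-sample error bound, and we show that knowing the material and immaterial covariances would not help to first order.
3. We show that the gain over generalized least squares (GLS), which is a bounded factor under separability, can be a power of $n$.

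Several ideas are borrowed. The localization argument follows Wong and Shen (1995). Estimating equations for a rotation that remain unbiased under wrong source distributions are familiar from blind source separation (Amari and Cardoso, 1997; Pham and Garat, 1997); see Bachoc et al. (2020) for spatial source separation. Fast estimation of a subspace that separates components of different regularity also occurs in fractional cointegration (Robinson and Hualde, 2003).

Section 2 recalls the separable result and Section 3 defines the general model. Section 4 contains the main theorem, which Section 5 applies to spatial covariance families. Section 6 concludes. Proofs are collected in the Appendix.

## 2 Brief Review of the Spatial Envelope

Let $Y$ and $X$ be the $n\times r$ and $n\times p$ data matrices, with $(1_n,X)$ of full column rank, and let $\Sigma=\operatorname{Cov}(\operatorname{vec}Y)$. The separable spatial envelope assumes

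$$\Sigma=V\otimes\rho(\theta),\qquad P\beta=\beta,\qquad PV=VP.\tag{2}$$

Here $P$ is the orthogonal projection of smallest rank $u$ with these properties. Its range is the envelope. Put $Q=I-P$.

Let $\psi$ collect the entries of $\beta$ and the distinct entries of $V$. Let $J$ be its limiting information per site in the full model, and let $\Psi$ be its gradient with respect to the envelope parameters. With misprints corrected, Theorem 1 of Rekabdarkolaee et al. (arXiv version) reads

$$\sqrt n(\hat\psi-\psi)\to N(0,\Lambda_0),\qquad \Lambda_0=\Psi(\Psi^\top J\Psi)^\dagger\Psi^\top\le J^{-1}.\tag{3}$$

When $\theta$ is known, whitening reduces (3) to the theorem of Cook et al. (2010) for independent data. When $\theta$ is estimated, (3) can fail. For example, the scale of $V$ is not consistently estimable for a Matérn field with unknown range on a bounded planar domain (Zhang, 2004). Corollary 1 gives a version that allows for this.

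## 3 General Spatial Envelope

An $r\times r$ matrix $A$ acts on vectorized data as $A\otimes I$, and we denote both matrices by $A$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

An *envelope family* of dimension $k$ is a nonempty compact set $\mathcal M_k$ of pairs $(P',\Sigma')$ with the following properties:

- $P'$ is an orthogonal projection of rank $k$ on $\mathbb R^r$;
- $\Sigma'$ is an $nr\times nr$ positive definite matrix that commutes with $P'$;
- $(OP'O^\top,O\Sigma'O^\top)\in\mathcal M_k$ for every rotation $O$ of $\mathbb R^r$.

Commutation means that the material and immaterial error fields are independent. The true parameter satisfies $(P,\Sigma)\in\mathcal M_u$ and $P\beta=\beta$, with $u\ge1$. We consider any set of candidate dimensions that contains $u$, and we let $\mathcal S$ be the set of all covariance matrices in the candidate families.

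If $t_i$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2$, put

$$\operatorname{dist}(\Sigma_1,\Sigma_2)=\max_i|\log t_i|,\qquad H(\Sigma_1,\Sigma_2)=\sum_i\log\cosh(\tfrac12\log t_i).$$

These are the Thompson metric and twice the Bhattacharyya distance. Let $n\ge3$, and let $D\in[\log n,n]$ and $K$ satisfy the following conditions.

**(A1)** In the metric $\operatorname{dist}$, the set $\mathcal S$ has diameter at most $D$ and contains a $D/n$-net of at most $e^D$ points.

**(A2)** $\operatorname{dist}(\Sigma,\Sigma')\le K$ for all $\Sigma'$ in $\mathcal N=\{\Sigma'\in\mathcal S:H(\Sigma,\Sigma')\le21r^2pD\}$.

For parametric families, $D$ is typically of order $\log n$.

Let $\ell_k$ be the maximum of the Gaussian log-likelihood over $\alpha'$, $(P',\Sigma')\in\mathcal M_k$ and $\beta'=P'\beta'$. Let $\hat u$ maximize $\ell_k-11rpDk$. The estimator $(\hat\beta,\hat P,\hat\Sigma)$ is any global maximizer of the likelihood in dimension $\hat u$. If $u$ is the only candidate, this is the ordinary maximum likelihood estimator.

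## 4 Theoretical Properties

The intercept need not be consistently estimable, so we describe the estimator through contrasts. Let the $n-1$ columns of $L$ be an orthonormal basis of $1_n^\perp$. A subscript $c$ denotes the covariance of contrasts, as in $\Sigma_c=(I\otimes L)^\top\Sigma(I\otimes L)$. For $b\in\mathbb R^{r\times p}$ and $A\in\mathbb R^{r\times r}$, define

$$g(b)=\Sigma_c^{-1/2}\operatorname{vec}(L^\top Xb^\top),\qquad z=\Sigma_c^{-1/2}\operatorname{vec}(L^\top Y)-g(\beta)\sim N(0,I),$$

$$\tilde A=\Sigma_c^{-1/2}A\Sigma_c^{1/2},\qquad F(A)=\Sigma_c^{-1/2}(A\Sigma_c-\Sigma_cA)\Sigma_c^{-1/2},$$

$$|A|=\max\{\|\tilde A\|,\|\widetilde{A^\top}\|\},\qquad \mathcal I(A)=\|g(A\beta)\|^2+\|F(A)\|_F^2.$$

The local parameter is $\phi=(b,B)$, where $b=Pb$ changes the material coefficients and $B=QBP$ tilts the envelope. Put

$$\|\phi\|_*^2=\|g(b)\|^2+\mathcal I(B)=\|g(b+B\beta)\|^2+\|F(B)\|_F^2,$$

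and let $\langle\cdot,\cdot\rangle_*$ be the associated bilinear form. Our benchmark is the *oracle model* for the contrasts, in which the coefficient and covariance are

$$e^S(\beta+b)\quad\text{and}\quad e^S\Sigma_c e^{-S},\qquad S=B-B^\top.\tag{4}$$

In this model the covariances of the material and immaterial fields are known.

**Lemma 1:** (a) The form $\mathcal I$ is positive definite on $\{A:A=AP\}$ if and only if no proper subspace of the range of $P$ contains $\operatorname{span}(\beta)$ and has a projection commuting with $\Sigma_c$. We assume this minimality from now on.

(b) At $\phi=0$, model (4) has Fisher information $\|\phi\|_*^2$ and score

$$\dot\ell(\phi)=z^\top g(b+B\beta)+z^\top F(B)z.$$

(c) Define $\phi^*=(b^*,B^*)$ by $\langle\phi^*,\phi\rangle_*=\dot\ell(\phi)$ for all $\phi$. Then $\Lambda_{0n}=\operatorname{Cov}\{\operatorname{vec}(b^*+B^*\beta)\}$ is the Cramér–Rao bound for the coefficient in (4). Moreover $\Lambda_{0n}\le\Lambda_n$, where $\Lambda_n$ is the covariance of GLS with the true $\Sigma$.

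The proof is in the Appendix, section 7.1.

The error of our approximation depends on

$$\tau=\sup_{0\ne A=AP}\frac{|A|}{\mathcal I(A)^{1/2}},\qquad \delta=\sup_{\Sigma'\in\mathcal N,\ \|\phi\|_*\le1}\|\Delta(\Sigma')\,g(b+B\beta)\|,$$

where $\Delta(\Sigma')=\Sigma_c^{1/2}(\Sigma_c')^{-1}\Sigma_c^{1/2}-I$. The number $\tau$ is small when the envelope is well determined. The number $\delta$ measures the effect of a plausible but wrong covariance on the regression weights. Both are bounded in Section 5. Set

$$\varepsilon=D(\tau+n^{-1/2})+\delta\sqrt D.$$

The estimation error in local coordinates is $\hat\phi=(\hat b,\hat B)=(P\hat\beta-\beta,\ Q\hat PP)$. Since $\hat P\hat\beta=\hat\beta$, we have exactly

$$\hat\beta-\beta=\hat b+\hat B\beta+Q(\hat P-P)(\hat\beta-\beta).\tag{5}$$

**Theorem 1:** Assume (A1) and (A2). There are constants $c,C>0$, depending only on $r$, $p$ and $K$, such that the following statements hold whenever $D\tau^2\le c$.

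(a) With probability at least $1-Ce^{-D}$, we have $\hat u=u$, $\|\hat P-P\|\le1/2$, and

$$\|\hat\phi-\phi^*\|_*+\|g(\hat\beta-\beta-b^*-B^*\beta)\|\le C\varepsilon.\tag{6}$$

(b) Let $\xi$ be the coordinate vector of $\hat\phi$ in a basis that is orthonormal for $\langle\cdot,\cdot\rangle_*$. Then

$$\sup_{\mathcal C\text{ convex}}\big|\Pr(\xi\in\mathcal C)-\Pr\{N(0,I)\in\mathcal C\}\big|\le C\varepsilon.$$

(c) Along any sequence with $r,p,u,K$ fixed and $\varepsilon\to0$, model (4) is locally asymptotically normal with central sequence $\phi^*$. Thus, by (6), $\hat\phi$ is asymptotically efficient even in the oracle model.

The proof is in the Appendix, section 7.2. The theorem does not require the information to converge, or to have the same order in all directions. It also does not require the covariance family to be differentiable. Our first corollary recovers (3) with $\theta$ estimated.

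**Corollary 1:** Consider (2), with $\beta$ and $V$ fixed and $u$ known. Maximize the likelihood over all positive definite $V'$ commuting with $P'$ and over $\theta'$ in a compact Euclidean set containing $\theta$. Suppose that

- $\operatorname{dist}\{\rho(\theta'),\rho(\theta'')\}\le C\|\theta'-\theta''\|$, uniformly in $n$;
- $n^{-1}X^\top L\rho_c(\theta)^{-1}L^\top X$ has a positive definite limit;
- $\delta\sqrt D\to0$ when $V'$ is confined to any compact set and $D\asymp\log n$.

Put $\hat c=\operatorname{tr}\{\rho_c(\hat\theta)^{-1}\rho_c(\theta)\}/(n-1)$. Then (3) holds for $(\hat\beta,\hat V/\hat c)$.

The proof is in the Appendix, section 7.3. If $\theta$ is known, the third condition is automatic and $\hat c=1$. In general $\hat c$ cancels from $\hat\beta$ and from every scale-invariant function of $\hat V$.

## 5 Application to Spatial Covariance Models

Let $\lambda=\min\{\mathcal I(A):A=AP,\ \|A\|_F=1\}$. Constants in this section do not depend on $n$ or on the particular sites. We begin with fixed predictors on an increasing domain.

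**Proposition 1:** Assume (A1), and fix $\beta$. Suppose that the distances between sites are bounded below. Suppose that all matrices in $\mathcal S$ have eigenvalues in $[c,C]$, and that their entries for sites $i,j$ are bounded by $Ce^{-c\|s_i-s_j\|}$. Let $X$ have bounded entries, with $X^\top LL^\top X\ge cnI$. Then $K\le C$ and

$$\varepsilon\le CD\{\lambda^{-1/2}+(\log n)^{d/2}n^{-1/2}\}.$$

If $\operatorname{rank}\beta=u$, then $\lambda\ge cn$.

The proof is in the Appendix, section 7.4. The proposition allows a nugget and nonstationarity, and one coordinate may be time.

We next treat all three sampling regimes together. For $\nu>0$, let $\rho_\nu$ be the covariance matrix at the sites of the spectral density $w_\nu(\omega)=(1+\|\omega\|^2)^{-\nu-d/2}$. Put $\rho_0=I$, and fix $C_0>1$.

**(B1)** For some $h\in(0,1]$, the sites are at least $h$ apart and lie in a cube of side $C_0hn^{1/d}$.

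**(B2)** Every member of $\mathcal S$ comes from a real stationary field with spectral density

$$\Gamma\,W(\omega)^{1/2}\,\Phi(\omega)\,W(\omega)^{1/2}\,\Gamma^\top,\qquad W=\operatorname{diag}(w_{\nu_1},\dots,w_{\nu_r}).$$

The numbers $\nu_k$, the singular values of $\Gamma$, and the eigenvalues of the Hermitian matrices $\Phi(\omega)$ lie in $[C_0^{-1},C_0]$. The functions $\Phi$ belong to a class whose sup-norm entropy at radius $t\le1$ is at most $C_0\log(2/t)$ (the parametric case) or $C_0t^{-\gamma}$ (the nonparametric case). For the true parameter, the first $u$ columns of $\Gamma$ span the range of $P$, and the others span the range of $Q$.

**(B3)** $X$ is Gaussian and independent of the errors, and each predictor has a constant mean. The covariance $\Sigma_X$ of $\operatorname{vec}X$ lies between $C_0^{-1}$ and $C_0$ times $I_p\otimes\rho_{\nu_X}$, where $\nu_X\in\{0\}\cup[C_0^{-1},C_0]$.

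In (B1), $h\asymp1$ gives an increasing domain, $h\asymp n^{-1/d}$ gives a fixed domain, and intermediate values give mixed domains. Irregular sites and holes are allowed. Condition (B2) includes the separable and coregionalization Matérn envelopes with unknown variances, ranges and smoothness. It also allows $\Phi$ to range over a bounded class of $C^q$ functions of $(1,\omega)/(1+\|\omega\|^2)^{1/2}$ on the closed hemisphere, in which case $\gamma=d/q$.

Under (B3) we apply Theorem 1 conditionally on $X$. Using the true smoothness parameters, define

$$\nu_*=\min_{k\le u}\nu_k,\qquad m=n\,h^{2(\nu_X-\nu_*)_+}.$$

**Theorem 2:** Assume (B1)–(B3), and fix $\beta$. There are constants $c,C>0$ with the following property. Put $D_0=C\log(n/h)$ in the parametric case, and add $Cn^{\gamma/(1+\gamma)}$ in the nonparametric case. If $D_0\le D\le cm$, then (A1) and (A2) hold with $K\le C$. Moreover, with probability at least $1-Ce^{-D}$ over $X$,

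$$\varepsilon\le\frac{CD}{\sqrt{\min(m,\lambda)}}.$$

On the same event, $\lambda\ge cm$ if $\operatorname{rank}\beta=u$, or if the true covariance is separable with $V$ fixed.

The proof is in the Appendix, sections 7.5 and 7.6. Suppose, for example, that $\nu_X\le\nu_*$, $\operatorname{rank}\beta=u$ and $h\ge cn^{-1/d}$. The error in Theorem 1 is then $O(n^{-1/2}\log n)$ for parametric families. It tends to zero for the nonparametric class above whenever $q>d$.

To see the size of the gain, we consider a simpler case. In the separable model the material blocks of $\Lambda_{0n}$ and $\Lambda_n$ agree, so $\operatorname{tr}\Lambda_n/\operatorname{tr}\Lambda_{0n}\le\operatorname{tr}V/\operatorname{tr}(PVP)$. No such bound holds when the immaterial field is rougher than the material field.

**Corollary 2:** Assume (B1)–(B3) in the parametric case, with a fixed true parameter, $h\asymp n^{-1/d}$, $D=D_0$ and $\operatorname{rank}\beta=u<r$. Let all material components have smoothness $\nu_M$, and let all immaterial components have smoothness $\nu_I<\nu_M$. Suppose $\nu_X\ge\nu_I$, and put

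$$\kappa(\nu)=\frac12+\frac{\nu-\nu_X}{d}.$$

(a) If $\kappa(\nu_M)>0$, then $\varepsilon\to0$ in probability and $\|\hat\beta-\beta\|=O_p(n^{-\kappa(\nu_M)})$. This rate is locally minimax. If $\kappa(\nu_M)<0$, no estimator is consistent.

(b) If $\kappa(\nu_I)>0$, the error of GLS with the true $\Sigma$ is at least of order $n^{-\kappa(\nu_I)}$ in probability. If $\kappa(\nu_I)<0$, GLS is inconsistent.

The proof is in the Appendix, section 7.7. In the plane, take $\nu_I=\nu_X=1/2$ and $\nu_M=3/2$. The envelope then converges at rate $n^{-1}$, while GLS does no better than $n^{-1/2}$. If instead $\nu_I=1/2$ and $\nu_M=\nu_X=2$, the envelope is root-$n$ consistent and GLS is inconsistent.

## 6 Conclusion

The efficiency of the spatial envelope does not depend on separability, on known spatial parameters, or on an increasing domain. Under the conditions above, estimating the covariance and the envelope dimension has no first-order cost. When the immaterial field is rougher than the material field, the envelope can improve the rate of convergence and can restore consistency.

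Our results assume Gaussian errors, a correctly specified family, and fixed $r$ and $p$. They concern the global maximizer and do not address its computation. Under infill sampling, we have verified the conditions of Theorem 1 only for Gaussian predictors and errors without a nugget.

## 7 Appendix: Theoretical results

Constants may change from line to line. Let $\Pi$ be the orthogonal projection onto the range of $g$, which has dimension $rp$. The definitions give

$$\widetilde{AA'}=\tilde A\tilde A',\qquad \tilde P=P,\qquad \tilde Ag(b)=g(Ab),$$

$$F(A)=\tilde A-(\widetilde{A^\top})^\top,\qquad F(AP)=F(A)P,\qquad F(QA)=QF(A).$$

The norm $|\cdot|$ is submultiplicative, and $|I|,|P|,|Q|\le1$. Also $\|A\|\le|A|$, because $\|A\|^2$ is an eigenvalue of $\widetilde{A^\top}\tilde A$.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. For a standard normal vector $z$, a fixed matrix $M$ and $D\ge1$, each of the bounds

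$$|z^\top Mz-\operatorname{tr}M|\le C(\sqrt D\|M\|_F+D\|M\|),\qquad \|Mz\|\le C(\|M\|_F+\sqrt D\|M\|)\tag{7}$$

holds with probability at least $1-2e^{-2D}$. We also use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors in which each coordinate of a vector is bounded by its norm.

### 7.1 Proof of Lemma 1

(a) Suppose $0\ne A=AP$ and $\mathcal I(A)=0$. Then $A\beta=0$ and $A$ commutes with $\Sigma_c$. Hence $A^\top A$, and the projection $P''$ onto its range, commute with $\Sigma_c$. Since $0\ne P''\le P$ and $P''\beta=0$, the projection $P-P''$ violates minimality. Conversely, if $P'$ violates minimality, then $\mathcal I(P-P')=0$.

(b) Up to a constant, the log-likelihood in (4) is

$$-\tfrac12\big\|e^{-\tilde S}\{z+g(\beta)\}-g(\beta+b)\big\|^2.\tag{8}$$

Since $S\beta=B\beta$ and $z^\top\tilde Sz=z^\top F(B)z$, its linear term is $\dot\ell(\phi)$. We have $F(B)=QF(B)P$, and $Pz$ and $Qz$ are independent. The variance of $\dot\ell(\phi)$ is therefore $\|\phi\|_*^2$.

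(c) The derivative of the coefficient in (4) is $b+B\beta$, which identifies the Cramér–Rao bound. For every vector $x$,

$$\operatorname{Var}\{x^\top g(b^*+B^*\beta)\}=\sup_{\phi\ne0}\frac{\{x^\top g(b+B\beta)\}^2}{\|\phi\|_*^2}\le\|\Pi x\|^2.$$

The right side is the corresponding variance for GLS, because $g(\hat\beta_{GLS}-\beta)=\Pi z$. As $g$ is injective, $\Lambda_{0n}\le\Lambda_n$. ∎

### 7.2 Proof of Theorem 1

**Step 1: Localization.** Let $R(\Sigma')$ be the log-likelihood at $\Sigma'$, maximized over unrestricted $(\alpha',\beta')$, minus the log-likelihood at the truth. Put $T_0=\Sigma^{1/2}(\Sigma')^{-1}\Sigma^{1/2}$ and $k_0=r(p+1)$. Then

$$2R(\Sigma')=\log\det T_0+\|z_0\|^2-z_0^\top T_1z_0,\qquad z_0\sim N(0,I_{nr}),$$

where $T_1$ is nonrandom, $0\le T_1\le T_0$, and $\operatorname{rank}(T_0-T_1)\le k_0$. Consequently $\det(I+T_0)\le(1+\|T_0\|)^{k_0}\det(I+T_1)$, and

$$\mathbb Ee^{R(\Sigma')/2}=(\det T_0)^{1/4}\det\{(I+T_1)/2\}^{-1/2}\le(1+\|T_0\|)^{k_0/2}e^{-H(\Sigma,\Sigma')/2}.$$

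Apply this to the matrices $\Sigma''=e^{D/n}\Sigma_j$, where $\Sigma_j$ runs through the net in (A1). For these matrices $1+\|T_0\|\le e^{2D}$. By Markov's inequality and a union bound, with probability at least $1-e^{-D}$ they all satisfy $R+H\le(2k_0+4)D$.

Each $\Sigma'\in\mathcal S$ satisfies $e^{-2D/n}\Sigma''\le\Sigma'\le\Sigma''$ for one such $\Sigma''$. Passing from $\Sigma''$ to $\Sigma'$ increases each of $R$ and $H$ by at most $rD$. Thus

$$R(\Sigma')+H(\Sigma,\Sigma')\le10rpD\quad\text{for all }\Sigma'\in\mathcal S.\tag{9}$$

Let $\ell^0$ be the log-likelihood at $(\beta,\Sigma)$, maximized over the intercept. It lies between the true log-likelihood and $\ell_u$. By (9), $\ell_k-\ell_u\le10rpD$ for all $k$, so $\hat u\le u$. The definition of $\hat u$ also gives

$$\ell_{\hat u}\ge\ell^0-11r^2pD.\tag{10}$$

Together, (9) and (10) show that $\hat\Sigma\in\mathcal N$.

**Step 2: Uniform bounds.** For $\Sigma'\in\mathcal N$, write $\Delta=\Delta(\Sigma')$ and $T=I+\Delta$. By (A2), the eigenvalues $t_i$ of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ lie in $[e^{-K},e^K]$, so $\sum(t_i-1)^2\le CD$. The matrix $T^{-1}$ is a compression of this matrix to a subspace of codimension $r$. Hence

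$$e^{-K}I\le T\le e^KI,\qquad\|\Delta\|_F\le C\sqrt D,\qquad\log\frac{\det\Sigma}{\det\Sigma'}\le\log\det T+rK.\tag{11}$$

With probability at least $1-Ce^{-D}$, the following hold for all $\Sigma'\in\mathcal N$, all $A$ and all $\phi$:

$$|z^\top\Delta\tilde Az-\operatorname{tr}(\Delta\tilde A)|\le CD|A|,\tag{12}$$

$$\|\Pi T\tilde Az\|\le C\sqrt D\,|A|,\tag{13}$$

$$|z^\top\Delta g(b+B\beta)|\le C(\delta\sqrt D+D/\sqrt n)\|\phi\|_*.\tag{14}$$

By linearity, it suffices to prove these for $A$ and $\phi$ in Auerbach bases. Choose a $2D/n$-net in $\mathcal N$ with at most $e^D$ points. On the net, the bounds follow from (7), (11) and a union bound, since $\Pi$ has rank $rp$. Moving off the net changes $\Delta$ by at most $CD/n$ in operator norm. On the event $\|z\|^2\le Cn$, the three left sides then change by at most $CD$, $CD/\sqrt n$ and $CD/\sqrt n$. This proves the claim, because $D\le n$.

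**Step 3: The estimated subspace.** We work on the events above and evaluate $T$ and $\Delta$ at $\hat\Sigma$. Put $v=g(\hat\beta-\beta)$. After the intercept is maximized out,

$$2(\ell_{\hat u}-\ell^0)=\log\frac{\det\Sigma}{\det\hat\Sigma}+\|z\|^2-(z-v)^\top T(z-v).$$

Use (10), (11), the inequality $\log\det T\le\operatorname{tr}\Delta$, and (12)–(13) with $A=I$. They give $e^{-K}\|v\|^2\le C\sqrt D\|v\|+CD$. Therefore $\|v\|\le C\sqrt D$.

Let $\hat Q=I-\hat P$ and $M=\Sigma_c^{-1/2}\hat P\Sigma_c^{1/2}$. Since $\hat P$ commutes with $\hat\Sigma_c$, we have $TM=M^\top T$. Thus $T^{1/2}MT^{-1/2}$ is an orthogonal projection, $\|M\|\le e^K$, and

$$F(\hat P)=M-M^\top=M^\top\Delta-\Delta M.\tag{15}$$

Now $F(\hat QP)=-F(\hat P)P$ and $g(\hat QP\beta)=-(I-M)v$. It follows that $\mathcal I(\hat QP)\le CD$. If the constant $c$ in the theorem is small enough, then

$$a:=|\hat QP|\le C\tau\sqrt D\le1/6.$$

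In particular $\hat P$ is injective on the range of $P$. Hence $\hat u\ge u$, and so $\hat u=u$.

Put $G=Q\hat PQ$. Then

$$\hat P-P=\hat B^\top+G-\hat QP,\qquad \hat B=-Q\hat QP,\qquad G-G^2=\hat B\hat B^\top.$$

Because the two projections have equal rank, $\|G\|=\|\hat PQ\|^2=\|\hat QP\|^2\le a^2$. Hence $G=f(\hat B\hat B^\top)$ with $f(x)=(1-\sqrt{1-4x})/2$. The power series of $f$ has nonnegative coefficients and $|\hat B|\le a$, so $|G|\le f(a^2)\le a$. With $U=M-P$, we conclude that

$$\|\hat P-P\|\le\|U\|=|\hat P-P|\le3a\le\min(1/2,\,C\tau\sqrt D).\tag{16}$$

**Step 4: The likelihood equations.** Substitute $M=P+U$ in (15), and multiply by $Q$ on the left and $P$ on the right. Also apply $g$ to (5). These two operations give

$$\|Q\Delta P+F(\hat B)\|_F\le CD\tau,\qquad\|v-g(\hat b+\hat B\beta)\|=\|QUv\|\le CD\tau.\tag{17}$$

Fix $\phi=(b,B)$ with $\|\phi\|_*=1$. Put $S=B-B^\top$ and $x=g(b+B\beta)$, so that $|S|\le2\tau$ and $\|x\|\le1$.

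Rotating the fitted parameter by $e^{tS}$ keeps it in the model and preserves the determinant of the covariance. Replacing $\hat\beta$ by $\hat\beta+t\hat Pb$ also keeps it in the model. The derivative of the likelihood vanishes along both curves. Adding the two equations gives

$$(z-v)^\top T\{\tilde Sz+x+Ug(b)\}=0.\tag{18}$$

We evaluate the terms in turn. Since $\Delta$ is symmetric, $\operatorname{tr}(\Delta\tilde S)=\langle Q\Delta P,F(B)\rangle_F$. By (12) and (17),

$$z^\top T\tilde Sz=z^\top F(B)z-\langle F(\hat B),F(B)\rangle_F+O(D\tau).$$

The vectors $v$ and $Ug(b)$ lie in the range of $\Pi$. By (13) and (16),

$$|v^\top T\tilde Sz|+|(z-v)^\top TUg(b)|\le CD\tau.$$

By (14), the definition of $\delta$, and (17),

$$(z-v)^\top Tx=z^\top x-g(\hat b+\hat B\beta)^\top x+O(\varepsilon).$$

Thus (18) becomes $\dot\ell(\phi)-\langle\hat\phi,\phi\rangle_*=O(\varepsilon)$, uniformly over unit $\phi$. This proves $\|\hat\phi-\phi^*\|_*\le C\varepsilon$. The second bound in (17) completes the proof of (a).

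**Step 5: Normal approximation.** The claim in (b) does not depend on the orthonormal basis. Choose one consisting of vectors $(b_i,0)$ and $(0,B_j)$. The coordinates of $\phi^*$ of the first kind are independent standard normal functions of $Pz$. Those of the second kind are $(Qz)^\top y_j$, where $y_j=g(B_j\beta)+F(B_j)Pz$.

Given $Pz$, the second group is centered normal with covariance $\Omega=(y_j^\top y_k)$, and $\mathbb E\Omega=I$. We have $\|F(B_j)\|\le2\tau$, $\|F(B_j)\|_F\le1$ and $\|g(B_j\beta)\|\le1$. Each entry of $\Omega$ therefore has variance at most $C\tau^2$.

The total variation distance between $N(0,\Omega)$ and $N(0,I)$ is at most $C\|\Omega-I\|_F$. This follows from Pinsker's inequality when $\|\Omega-I\|_F\le1/2$, and it is trivial otherwise. Hence the coordinates of $\phi^*$ are within $C\tau$ of $N(0,I)$ in total variation.

In fixed dimension, the $t$-neighborhood of the boundary of a convex set has standard Gaussian measure at most $Ct$. Part (b) now follows from (a), since $e^{-D}\le1/n\le\varepsilon$.

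**Step 6: Local asymptotic normality.** Let $\|\phi\|_*$ be bounded. By (8), the log-likelihood ratio in (4) is $\frac12\|z\|^2-\frac12(z-v_\phi)^\top T_\phi(z-v_\phi)$, where $T_\phi=e^{-\tilde S^\top}e^{-\tilde S}$ and

$$v_\phi=e^{\tilde S}g(b)+\int_0^1e^{t\tilde S}g(B\beta)\,dt=g(b+B\beta)+O(\tau).$$

With $F=F(B)$, we have

$$T_\phi-I=-\int_0^1e^{-t\tilde S^\top}(F+F^\top)e^{-t\tilde S}\,dt.$$

Both $\|T_\phi-I\|$ and $\|T_\phi-I+F+F^\top\|_F$ are therefore $O(\tau)$. Expanding $\log\det T_\phi=0$ gives $\operatorname{tr}(T_\phi-I)=\|F\|_F^2+O(\tau)$. The log-likelihood ratio is thus $\dot\ell(\phi)-\frac12\|\phi\|_*^2+O_p(\tau)$. Together with Step 5, this proves (c). ∎

### 7.3 Proof of Corollary 1

The maximizer satisfies $\hat V=\hat PS_{res}\hat P+\hat QS_Y\hat Q$, where $S_{res}$ and $S_Y$ are the residual and marginal GLS covariance matrices computed with $\rho(\hat\theta)$. In the positive semidefinite order, these are within constant factors of the matrices computed with $\rho(\theta)$, which have positive definite limits in probability. We may therefore confine the eigenvalues of $V'$ to a fixed compact interval. This constraint is inactive with probability tending to one.

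Conditions (A1) and (A2) then hold with $D=C\log n$ and bounded $K$. The form $\mathcal I/n$ has a limit, which is positive definite by the argument of Lemma 1(a). Hence $\tau=O(n^{-1/2})$ and $\varepsilon\to0$. Theorem 1 gives

$$\hat\beta=\beta+b^*+B^*\beta+o_p(n^{-1/2}),\qquad\hat B=B^*+o_p(n^{-1/2}).\tag{19}$$

Put $\bar V=\hat V/\hat c$. Let $V^*=E^\top\rho_c(\theta)^{-1}E/(n-1)$, where $E=L^\top(Y-X\beta^\top)$. For every $A$,

$$z^\top\tilde Az=(n-1)\operatorname{tr}(V^{-1}AV^*),\qquad\operatorname{tr}(\Delta\tilde A)=(n-1)\operatorname{tr}\{(\bar V^{-1}-V^{-1})AV\}.$$

The second identity and (11) show that $\bar V-V=O_p(\sqrt{D/n})$.

Let $A$ be bounded and commute with $\hat P$. Differentiating the likelihood along $e^{tA}\hat Ve^{tA^\top}$ gives $(z-v)^\top T\tilde A(z-v)=n\operatorname{tr}A$. By (12) and (13), the left side is $z^\top\tilde Az+\operatorname{tr}(\Delta\tilde A)+O_p(D)$. Expanding $\bar V^{-1}$ around $V$, we obtain

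$$\operatorname{tr}\{V^{-1}A(V^*-\bar V)\}=O_p(D/n).$$

If $A$ commutes with $P$, apply this to $\hat PA\hat P+\hat QA\hat Q=A+O_p(\sqrt{D/n})$. It follows that the diagonal blocks of $\bar V$ and $V^*$ agree up to $O_p(D/n)$. The relation $\bar V\hat P=\hat P\bar V$ gives $Q\bar VP=\hat BV-V\hat B+O_p(D/n)$. Therefore

$$\bar V=PV^*P+QV^*Q+(B^*V-VB^*)+(B^*V-VB^*)^\top+o_p(n^{-1/2}).\tag{20}$$

The leading terms in (19) and (20) do not depend on the set over which $\theta'$ varies. The expansions also hold when that set is $\{\theta\}$, because $\Delta$ is then a Kronecker product with $I_{n-1}$ and (11) gives $\delta\le C\sqrt{D/n}$. In that case the estimator is the independent-data envelope estimator of the whitened sample, whose limit is (3) by Cook et al. (2010). The same limit therefore holds for $(\hat\beta,\bar V)$. ∎

### 7.4 Proof of Proposition 1

The eigenvalue bounds give $K\le C$, $|A|\le C\|A\|$ and $\|g(b)\|^2\ge cn\|b\|_F^2$. Hence $\tau\le C\lambda^{-1/2}$, and $\lambda\ge cn$ when $\operatorname{rank}\beta=u$. It remains to bound $\delta$.

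Fix a site $j$, and let the diagonal matrix $M$ multiply the coordinates at site $i$ by $e^{t\|s_i-s_j\|}$. For small $t$, the absolute row and column sums of $M\Sigma M^{-1}-\Sigma$ are at most $Ct$. Thus $\|M\Sigma^{-1}M^{-1}\|\le C$ for a fixed small $t>0$. The entries of $\Sigma^{-1}$ therefore decay exponentially with distance, and its absolute row sums are bounded. This is the usual Combes–Thomas argument.

For $b\in\mathbb R^{r\times p}$, put $\mu=\operatorname{vec}(Xb^\top)$. Let $\alpha_b$ be the coefficient in the GLS fit of $\mu$ by an intercept, so that $\|\alpha_b\|\le C\|b\|$. The vector

$$x=(I\otimes L)\Sigma_c^{-1}(I\otimes L)^\top\mu=\Sigma^{-1}(\mu-\alpha_b\otimes1_n)$$

has entries bounded by $C\|b\|$. The identity for a difference of inverses gives $\|\Delta g(b)\|\le C\|(\Sigma-\Sigma')x\|$.

On $\mathcal N$ we have $\|\Sigma-\Sigma'\|_F^2\le CD$. Split each row of $\Sigma-\Sigma'$ at distance $C\log n$. The near part has $O\{(\log n)^d\}$ entries, and the far part has absolute sum $O(1/n)$. By the Cauchy–Schwarz inequality, $\|\Delta g(b)\|^2\le CD(\log n)^d\|b\|^2$. Hence $\delta^2\le CD(\log n)^d/n$. ∎

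### 7.5 Comparison of Matérn matrices

The next lemma uses standard Fourier arguments from scattered data approximation; compare Wendland (2005, Chapter 12). Write $\sigma(Z)$ for the $\lceil n/2\rceil$-th largest singular value of $Z$.

**Lemma 2:** Assume (B1), with $n$ larger than a constant. Let $\nu\in[C_0^{-1},C_0]$ and $\nu'\in\{0\}\cup[C_0^{-1},C_0]$. Then $E_{\nu\nu'}=\rho_\nu^{-1/2}\rho_{\nu'}^{1/2}$ satisfies

$$\|E_{\nu\nu'}\|\le Ch^{-(\nu-\nu')_+},\qquad\sigma(E_{\nu\nu'})\ge ch^{-(\nu-\nu')}.$$

The same bounds hold for the covariance matrices of the contrasts.

**Proof:** For $x\in\mathbb R^n$, put $\hat x(\omega)=\sum_jx_je^{i\omega^\top s_j}$. If $th$ exceeds a constant depending on $d$, separation and diagonal dominance give

$$\int|\hat x|^2e^{-\|\omega\|^2/(2t^2)}d\omega=(2\pi)^{d/2}t^d\sum_{j,k}x_jx_ke^{-t^2\|s_j-s_k\|^2/2}\asymp t^d\|x\|^2.$$

The part of this integral outside radius $Nt$ is at most $e^{-N^2/4}$ times the whole integral with $\sqrt2\,t$ in place of $t$. Taking $N$ large, we find $t_0=C/h\ge1$ such that, for any $h$-separated points,

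$$\int_{\|\omega\|\le t}|\hat x|^2\,d\omega\asymp t^d\|x\|^2\qquad(t\ge t_0).\tag{21}$$

Split $x^\top\rho_\nu x=\int|\hat x|^2w_\nu$ at radius $t_0$. By (21), the inner part is at least $ch^{2\nu}\|x\|^2$. Summing (21) over dyadic shells shows that the outer part is at most $Ch^{2\nu}\|x\|^2$. Therefore

$$ch^{2\nu}\|x\|^2\le x^\top\rho_\nu x\le C\int_{\|\omega\|\le t_0}|\hat x|^2w_\nu\,d\omega.\tag{22}$$

On this ball $w_{\nu'}\le Ch^{-2(\nu-\nu')_+}w_\nu$, which gives the norm bound for $\nu'>0$. For $\nu'=0$, use the left inequality in (22).

For the second bound, put $j_0=\lceil C_0+d/2\rceil$ and cover the cube by a grid of cells of side $C_1h$, with $C_1\ge1$. Let $\mathcal V$ be the space of vectors $x$ that annihilate, within each cell, all polynomials of degree less than $j_0$. If $C_1$ is a large constant, there are at most $n/2$ constraints. Thus $\dim\mathcal V\ge n/2$, and $\mathcal V\subset1_n^\perp$.

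For $x\in\mathcal V$, Taylor expansion about the cell centers $o$ gives, in multi-index notation,

$$\hat x(\omega)=\sum_{|\mathbf j|\ge j_0}\frac{(i\omega)^{\mathbf j}}{\mathbf j!}\sum_o\mu_{o\mathbf j}e^{i\omega^\top o},\qquad\mu_{o\mathbf j}=\sum_{s_k\in\text{cell }o}x_k(s_k-o)^{\mathbf j}.$$

Each cell contains a bounded number of sites, so $\sum_o\mu_{o\mathbf j}^2\le C(C_1h)^{2|\mathbf j|}\|x\|^2$. Apply (21) to the centers and use Minkowski's inequality. Since $\sum_{\mathbf j}(C_1ht_0)^{|\mathbf j|}/\mathbf j!\le C$, we obtain

$$\int_{\|\omega\|\le t_0}|\hat x|^2\|\omega\|^{-2j_0}\,d\omega\le Ct_0^{d-2j_0}\|x\|^2.$$

On the ball, $w_\nu\le t_0^{2j_0-2\nu-d}\|\omega\|^{-2j_0}$. By (22), $x^\top\rho_\nu x\le Ch^{2\nu}\|x\|^2$ on $\mathcal V$, whereas $x^\top\rho_{\nu'}x\ge ch^{2\nu'}\|x\|^2$. The min–max principle gives the bound on $\sigma$. Restricting all quadratic forms to $1_n^\perp$ proves the version for contrasts. ∎

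### 7.6 Proof of Theorem 2

**Step 1: A block comparison.** By (B2), $\Sigma$ is within constant factors of $\Gamma\operatorname{diag}(\rho_{\nu_1},\dots,\rho_{\nu_r})\Gamma^\top$. Let $\Sigma'$ be a member of $\mathcal S$, with parameters $\Gamma'$ and $\nu_l'$. We also allow $\Sigma'=\Sigma_X$, with $\Gamma'=I_p$ and $\nu'_l=\nu_X$.

For a conformable matrix $G$, put $Z=\Sigma^{-1/2}(G\otimes I)(\Sigma')^{1/2}$. Up to left and right factors that are bounded and have bounded inverses, $Z$ is the block matrix with blocks $(\Gamma^{-1}G\Gamma')_{kl}E_{\nu_k\nu'_l}$. The singular values of a block do not exceed those of the whole matrix, and $h^{-t_+}\le1+h^{-t}$. Lemma 2 therefore gives

$$\sigma(Z)\ge c\max_{k,l}|(\Gamma^{-1}G\Gamma')_{kl}|\,h^{-(\nu_k-\nu_l')},\tag{23}$$

$$\|Z\|\le C\{\|G\|+\sigma(Z)\}\le C\{\|G\|+\|Z\|_F/\sqrt n\}.\tag{24}$$

These bounds also hold for contrasts, and with any member of $\mathcal S$ in place of $\Sigma$.

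**Step 2: Conditions (A1) and (A2).** By (22), all matrices of the form in (B2) have eigenvalues in $[ch^{2C_0},Cn]$. Their entries are uniformly Lipschitz in $\Gamma$ and the $\nu_k$, since $w_{1/C_0}(\omega)\log(1+\|\omega\|^2)$ is integrable. In the metric $\operatorname{dist}$, the Lipschitz constant is thus at most $Cnh^{-2C_0}$. A change of $\Phi$ by $t$ in sup norm moves the matrix by at most $Ct$ in $\operatorname{dist}$.

Hence $\mathcal S$ has diameter at most $C\log(n/h)$. Its entropy at radius $D/n$ is at most $C\log(n/h)$, plus $C(n/D)^\gamma$ in the nonparametric case. This proves (A1) for $D\ge D_0$.

Let $\Sigma'\in\mathcal N$. Since $D\le cn$, we have $H(\Sigma,\Sigma')\le n$. The definition of $H$ then forces $\sigma\{\Sigma^{-1/2}(\Sigma')^{1/2}\}\le C$. By (24) with $G=I$, $\Sigma'\le C\Sigma$. Exchanging the two matrices proves (A2).

**Step 3: The bound on $\tau$.** Expanding the square gives

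$$\|F(A)\|_F^2=\|\tilde A\|_F^2+\|\widetilde{A^\top}\|_F^2-2(n-1)\|A\|_F^2.\tag{25}$$

Combining this with (24), we get

$$|A|^2\le C\{\|A\|_F^2+\mathcal I(A)/n\},\qquad\text{so}\qquad\tau^2\le C(1/\lambda+1/n).\tag{26}$$

**Step 4: The bound on $\delta$.** Write $g(b)=Z_b\zeta$, where $\zeta$ is standard normal and $Z_b=\Sigma_c^{-1/2}(b\otimes I)\Sigma_{X,c}^{1/2}$. Define a norm by $q(b)=\|b\|_F+\|Z_b\|_F/\sqrt n$. By (24), $\|Z_b\|\le Cq(b)$.

With probability at least $1-Ce^{-D}$, for all $b,b'\in\mathbb R^{r\times p}$ and $\Sigma'\in\mathcal N$,

$$|g(b)^\top g(b')-\operatorname{tr}(Z_b^\top Z_{b'})|\le C\sqrt D\{\|Z_b\|_F+\sqrt Dq(b)\}q(b'),\tag{27}$$

$$\|\Delta(\Sigma')g(b)\|\le C\sqrt D\,q(b).\tag{28}$$

For (27), apply (7) to Auerbach bases of the two norms on the right, and use bilinearity. For (28), apply (7) and (11) on a net of $\mathcal N$, which does not depend on $X$. Moving off the net costs at most $C(D/n)q(b)\|\zeta\|\le C\sqrt Dq(b)$.

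Since $D\le cn$, taking $b'=b$ in (27) gives

$$\big|\|g(b)\|^2-\|Z_b\|_F^2\big|\le\tfrac12\|Z_b\|_F^2+CD\|b\|_F^2.\tag{29}$$

In particular $q(b)^2\le C\{\|b\|_F^2+\|g(b)\|^2/n\}$. If $b=Pb$, only the first $u$ rows of $\Gamma^{-1}b$ can be nonzero. Then (23), (29) and $D\le cm$ give

$$\|g(b)\|^2\ge cnh^{2(\nu_X-\nu_*)}\|b\|_F^2\ge cm\|b\|_F^2\qquad(b=Pb).\tag{30}$$

If $\|\phi\|_*\le1$, then $\|b\|_F^2\le C/m$, $\|B\|_F^2\le1/\lambda$ and $\|g(b+B\beta)\|\le1$. Thus $q(b+B\beta)^2\le C(1/m+1/\lambda)$, and (28) gives $\delta^2\le CD(1/m+1/\lambda)$. Together with (26), this proves the bound on $\varepsilon$.

**Step 5: The bound on $\lambda$.** Let $A=AP$ with $\|A\|_F=1$. The columns of $A^\top A\beta$ lie in the range of $P$. By (30) and (26),

$$cm\|A^\top A\beta\|_F^2\le\|\widetilde{A^\top}g(A\beta)\|^2\le C\{1+\mathcal I(A)/n\}\,\mathcal I(A).$$

So either $\mathcal I(A)\ge n\ge m$, or $\mathcal I(A)\ge cm\|A^\top A\beta\|_F^2$. If $\operatorname{rank}\beta=u$, the last norm is bounded below, and $\lambda\ge cm$.

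In the separable case we also have $\mathcal I(A)\ge cn\|AV-VA\|_F^2$. By Lemma 1(a), the continuous function $\|A^\top A\beta\|_F^2+\|AV-VA\|_F^2$ has no zero on the unit sphere of $\{A=AP\}$. Again $\lambda\ge cm$. ∎

### 7.7 Proof of Corollary 2

Suppose $\kappa(\nu_M)>0$. Then $m$ grows as a power of $n$, so Theorems 1 and 2 give $\varepsilon\to0$ in probability and $\|\hat\phi\|_*=O_p(1)$. By (30), $\|\hat b\|=O_p(n^{-\kappa(\nu_M)})$.

For $B=QBP$, the matrix $\Gamma^{-1}B^\top\Gamma$ is supported on the material rows and immaterial columns. By (23) and (25),

$$\mathcal I(B)\ge n\{ch^{-2(\nu_M-\nu_I)}-2\}\|B\|_F^2.$$

Hence $\|\hat B\|=O_p(n^{-1/2-(\nu_M-\nu_I)/d})$, which is $O_p(n^{-\kappa(\nu_M)})$ because $\nu_I\le\nu_X$. Identity (5) and $\|\hat P-P\|\le1/2$ give the upper bound in (a).

For the lower bounds, let $\chi$ be a smooth, compactly supported function equal to one on the cube, whose side is now bounded. Write $\hat x(\omega)=\sum_jx_j\chi(s_j)e^{i\omega^\top s_j}$. Fourier inversion and the Cauchy–Schwarz inequality give

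$$|\hat x(\omega)|^2\le C\,\|\chi e^{i\omega^\top\cdot}\|_{H^{\nu+d/2}}^2\;x^\top\rho_\nu x\le C\,w_\nu(\omega)^{-1}x^\top\rho_\nu x,$$

where $H^{\nu+d/2}$ is the Sobolev space. The quadratic form on the left has rank at most two, so its trace relative to $\rho_\nu$ is at most $Cw_\nu(\omega)^{-1}$. Apply (22) to $\rho_{\nu_X}$ and take traces relative to $\rho_\nu$. For $\kappa(\nu)\ne0$, this yields

$$\|E_{\nu\nu_X}\|_F^2\le C\int_{\|\omega\|\le t_0}(1+\|\omega\|^2)^{\nu-\nu_X}d\omega\le Cn^{2\kappa(\nu)_+}.\tag{31}$$

The same bound holds for contrasts.

Compare $\beta$ with $(1+n^{-\kappa(\nu_M)_+})\beta$. Keep $P$ and $\Sigma$ fixed, and adjust the intercept so that $\mathbb EY$ is unchanged. By (31) and the block representation in section 7.6, the Kullback–Leibler divergence between the two laws of $(X,Y)$ is bounded. Le Cam's two-point inequality proves the remaining statements in (a).

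Finally, fix $b=Qb$ with $\|b\|_F=1$. By (31), $\mathbb E\|g(b)\|^2\le Cn^{2\kappa(\nu_I)_+}$. Given $X$, the variable $\langle b,\hat\beta_{GLS}-\beta\rangle_F$ is centered normal. Its variance is

$$\operatorname{vec}(b)^\top\Lambda_n\operatorname{vec}(b)\ge\{\operatorname{vec}(b)^\top\Lambda_n^{-1}\operatorname{vec}(b)\}^{-1}=\|g(b)\|^{-2}.$$

Hence $\|\hat\beta_{GLS}-\beta\|^{-1}=O_p(n^{\kappa(\nu_I)_+})$, which proves (b). ∎
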